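# Small Trees for Hierarchical Multi-group Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When groups form a hierarchy, a single decision tree of models can compete with the best benchmark hypothesis on every group. We ask how large this tree has to be. For a hierarchy with $k$ leaves of mass at least $1/(2k)$, earlier methods guarantee excess error $\epsilon$ with $O(k/\epsilon)$ rules. We show that the worst case is $k\log_\varphi(1/\epsilon)\pm O(k)$, where $\varphi$ is the golden ratio. We then give a learning algorithm whose tree has at most $(1+\eta)s^*+k$ rules, where $s^*$ is the optimal size for the unknown distribution. Its estimation error on a group with $n_g$ examples is $O(\eta^{-1}\sqrt{\log(|\mathcal G||\mathcal H|)/n_g})$, however large $s^*$ is. Hierarchical structure is essential: two crossing chains of groups can force every decision list to have $\Omega(1/\sqrt\epsilon)$ rules.

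## 1 Introduction

A predictor with low overall risk may serve some parts of a population badly. Multi-group learning (Rothblum & Yona, 2021) addresses this by fixing a collection of groups $\mathcal G$ and a benchmark class $\mathcal H$. It asks for one predictor that is nearly as good, on each group, as that group's best hypothesis.

Deng & Hsu (2024) study the case where any two groups are nested or disjoint. Their algorithm, MGL-Tree, walks down the hierarchy. A group inherits its parent's model unless its own empirical risk minimizer (ERM) is better by a margin. This gives near-optimal error rates with a predictor that can be read as a default model and a set of exceptions.

How readable the predictor is depends on the number of exceptions, since each one is a further rule to store, audit and justify. The issue arises when the hierarchy has many more groups than leaves. This happens when groups are thresholds on an ordered attribute such as age, or when the small clusters of an unbalanced dendrogram are discarded. Along a chain of such groups, the best hypothesis can change at every step.

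We therefore ask: *how many exceptions does a hierarchy need, and can a tree that small be learned from data?* We answer the first question up to an additive constant per leaf, and the second in the affirmative.

### 1.1 Summary of Results

Let $k$ be the number of leaves, $\gamma$ the smallest group mass, and $\varphi=(1+\sqrt5)/2$.

First, we determine the worst-case size. Excess error $\epsilon$ on all groups is always attainable with
$$k\Big(\log_\varphi\frac1{k\gamma\epsilon}+7\Big)$$
rules (Theorem 3.1). The bound does not involve $|\mathcal G|$, $|\mathcal H|$ or the depth of the hierarchy. To our knowledge, the best previous bound was $\min\{|\mathcal G|,O(1/(\gamma\epsilon))\}$, so the dependence on $\epsilon$ improves exponentially. A lower bound with two constant classifiers matches ours, including the base of the logarithm (Theorem 4.1).

Second, we learn a tree of nearly optimal size for the distribution at hand (Theorem 3.3). The algorithm has the error rate of MGL-Tree and exceeds the optimal size by a factor $1+\eta$ and an additive $k$. No learner with this rate can avoid the additive term (Proposition 4.2). From $n$ examples, our algorithm returns $O(k\log(2+n/k))$ rules, whereas MGL-Tree can return $\Omega(\sqrt{kn/\log n})$ (Proposition 4.3).

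Third, we show that the logarithmic bound fails just outside the hierarchical case. For a union of two chains, decision lists can need polynomially many rules in $1/\epsilon$ (Theorem 4.4).

### 1.2 Related Work

**Multi-group learning.** The closest work is Deng & Hsu (2024). We use their predictors, and their idea that an update must gain enough to cover its own estimation error. They do not study the number of updates. The decision list algorithms of Tosh & Hsu (2022) and Globus-Harris et al. (2022) handle arbitrary groups. Each of their updates lowers the overall empirical risk by about $\gamma\epsilon$ or more, which gives the bound $O(1/(\gamma\epsilon))$. Zhang et al. (2026) improve the statistical rate of these lists and bound their length in the same way. Okoroafor (2026) attains near-optimal sample complexity with an ERM oracle, using predictors of size polynomial in $1/\epsilon$. Sun et al. (2026) give conditions for fast rates. Our contribution concerns size, and we do not improve these statistical rates.

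**Experts with few switches.** A chain of groups can be read as the prefixes of a loss sequence. The be-the-leader lemma (Kalai & Vempala, 2005) then gives a predictor with no regret on any prefix, but it may switch at every step. Lemma 3.2 below is a sparse version of that lemma. Work on switching budgets, such as Altschuler & Talwar (2018), treats the online problem, where future losses are hidden.

**Tree pruning.** Pruning with a price per node goes back to Breiman et al. (1984). Bohanec & Bratko (1994) find smallest accurate prunings by dynamic programming, and Kearns & Mansour (1998) use penalties that depend on local sample sizes. We borrow these devices, along with the heavy-path decomposition of Sleator & Tarjan (1983). The pruning results control one global risk, while we have a constraint at every node.

## 2 Problem Setup

### 2.1 Setting and notation

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, let $\ell$ be a loss with values in $[0,1]$, and let $\mathcal H$ be a finite class of predictors. Let $\mathcal G$ be a finite collection of subsets of $\mathcal X$ with $\mathcal X\in\mathcal G$. Write $P(g)=\mathbb P[x\in g]$ and assume $\gamma:=\min_{g}P(g)>0$. The risk of $f$ conditional on $x\in g$ is $L_{\mathcal D}(f\mid g)$.

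We mostly work with unnormalized risks, because they add over disjoint sets:
$$R(f,A):=\mathbb E\big[\mathbf 1\{x\in A\}\,\ell(f(x),y)\big],\qquad M(g):=\min_{h\in\mathcal H}R(h,g).$$
For an i.i.d. sample of size $n$, the empirical versions are $\hat R$ and $\hat M$. The number of examples in $g$ is $n_g$, and $\hat h^g$ is a minimizer of $\hat R(\cdot,g)$ over $\mathcal H$.

**Definition 2.1.** A predictor $f$ is *$\epsilon$-competitive* if $R(f,g)\le M(g)+\epsilon P(g)$ for all $g\in\mathcal G$. Equivalently, its excess error $L_{\mathcal D}(f\mid g)-\min_hL_{\mathcal D}(h\mid g)$ is at most $\epsilon$ on every group.

We write $\log^+=\max\{\log,0\}$. The Fibonacci numbers $F_0=0$, $F_1=F_2=1,\dots$ satisfy $\varphi^{s-2}\le F_s\le\varphi^{s-1}$ for $s\ge1$.

### 2.2 Hierarchical groups and tree size

Except in Theorem 4.4, $\mathcal G$ is *hierarchical*: any two groups are nested or disjoint. Inclusion makes $\mathcal G$ a tree with root $\mathcal X$. We write $\mathrm{pa}(g)$ for the parent of $g$, and $k\le1/\gamma$ for the number of leaves. The *cell* $c(g)$ consists of the points of $g$ that lie in no child of $g$. The cells partition $\mathcal X$.

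**Definition 2.2.** A *tree predictor*, or *tree*, $f$ assigns a label $f^g\in\mathcal H$ to each group and predicts $f^g(x)$ for $x\in c(g)$. A non-root group $g$ is a *switch* if $f^g\ne f^{\mathrm{pa}(g)}$. The *size* of $f$ is one plus its number of switches.

A tree of size $s$ is computed by a decision list with $s$ rules: test the switches, descendants first, and end with the root.

For $\mathcal C\subseteq\mathcal H$, let $s^*_{\mathcal C}(\epsilon)$ be the least size of an $\epsilon$-competitive tree with labels in $\mathcal C$, or $\infty$ if there is none. The benchmark remains $\mathcal H$. We abbreviate $s^*_{\mathcal H}$ to $s^*$.

## 3 Algorithms for small trees

We first bound the size when the distribution is known, and then turn to learning. The proofs are in Appendices A–C.

### 3.1 Known distribution: a Fibonacci inequality

**Theorem 3.1.** *For every $\tau>0$, there is a tree $f$ with $R(f,g)\le M(g)+\tau$ for all $g\in\mathcal G$ and*
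$$\mathrm{size}(f)\le k\Big(\log^+_\varphi\frac1{k\tau}+7\Big).$$
*In particular, for $\epsilon\in(0,1]$,*
$$s^*(\epsilon)\le k\Big(\log_\varphi\frac1{k\gamma\epsilon}+7\Big)\le\frac1\gamma\Big(\log_\varphi\frac1\epsilon+8\Big).$$

A gain made inside a small group also counts for every group containing it. These larger groups can then tolerate a worse model on their remaining points. MGL-Tree decides about a group before visiting its descendants, so it never uses this credit.

To measure the credit, consider a chain $g_1\subset\dots\subset g_m$ of groups and put $g_0=\emptyset$. A *word* $w\in\mathcal H^m$ predicts with $w_i$ on $g_i\setminus g_{i-1}$. A *run* of $w$ is a maximal block of equal consecutive letters. Define
$$\Delta_w(i):=R(w,g_i)-M(g_i),\qquad E_s:=\min_{w\text{ with at most }s\text{ runs}}\ \max_{0\le i\le m}\Delta_w(i),$$
where $\Delta_w(0)=0$. Thus $P(g_m)\ge E_1\ge E_2\ge\dots\ge0$.

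**Lemma 3.2 (Fibonacci inequality).** *For every chain and every $s\ge1$,*
$$E_{s+1}+E_{s+2}\le E_s.$$
*Consequently, $E_s\le P(g_m)/F_s$.*

For example, take any $T$ rounds of $\{0,1\}$-valued expert losses. Regrets are integers, so the lemma gives a sequence of experts with $\log_\varphi T+O(1)$ switches that does at least as well as the best expert on every prefix.

### 3.2 Algorithm: smallest certified tree

Applying Theorem 3.1 to the sample is not enough, because empirical gains on many small groups may be noise. We therefore charge each switch for its estimation error. For a price function $p$ on $\mathcal G$, let
$$\mathrm{pen}_p(f,g):=\sum_{v\subsetneq g,\ v\text{ a switch of }f}p(v).$$
Given $\delta\in(0,1)$, set
$$\Lambda:=\ln\frac{2|\mathcal G|(|\mathcal H|+1)}\delta,\qquad\nu(g):=\frac{\sqrt{2n_g\Lambda}+4\Lambda}{n}.$$

> **Algorithm 1 (Smallest certified tree).**
>
> **Input:** a sample; $\epsilon\in[0,1]$, $\eta\in(0,1]$ and $\delta\in(0,1)$; a pool $\mathcal C\subseteq\mathcal H$ containing $\hat h^g$ for every $g\in\mathcal G$.
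>
> **Output:** a smallest tree $f$ with labels in $\mathcal C$ such that
> $$\hat R(f,g)+2\,\mathrm{pen}_\nu(f,g)\le\hat M(g)+\epsilon\frac{n_g}n+\frac{22}\eta\nu(g)\quad\text{for all }g\in\mathcal G.\tag{1}$$
> If there is no such tree, output $\hat h^{\mathcal X}$.

The pool may depend on the sample.

**Theorem 3.3.** *With probability at least $1-\delta$, the output $f$ of Algorithm 1 satisfies*
$$L_{\mathcal D}(f\mid g)-\min_{h\in\mathcal H}L_{\mathcal D}(h\mid g)\le\epsilon+\frac{100}\eta\sqrt{\frac\Lambda{n_g}}\quad\text{for all }g\in\mathcal G,$$
*and*
$$\mathrm{size}(f)\le k+(1+\eta)\min\Big\{s^*_{\mathcal C}(\epsilon),\ k\Big(\log^+_\varphi\frac1{k(\gamma\epsilon+1/n)}+7\Big)\Big\}.$$
*Given the numbers $\hat R(h,c(g))$ for $h\in\mathcal C$ and $g\in\mathcal G$, the algorithm takes $O(|\mathcal C||\mathcal G|^2)$ arithmetic operations.*

Two choices of pool are of interest. If $\mathcal C=\{\hat h^g:g\in\mathcal G\}$, the algorithm makes the same ERM calls as MGL-Tree. With $\epsilon=0$ and $\eta=1$, it has the same error rate up to a constant, and size $O(k\log(2+n/k))$. If $\mathcal C=\mathcal H$, the size is at most $(1+\eta)s^*(\epsilon)+k$. Uniform convergence over all trees of that size would multiply the error bound by the square root of the size. Theorem 3.3 has no such factor.

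The difficulty is that the smallest competitive tree may be unable to pay its penalties. The key lemma shows that a slightly larger tree can pay all of them out of a constant multiple of a single price.

**Lemma 3.4 (Paying for switches).** *Let $\eta>0$, $\mathcal C\subseteq\mathcal H$ and $b:\mathcal G\to\mathbb R$. Let $p:\mathcal G\to(0,\infty)$ be nondecreasing under inclusion. Suppose that:*

- *each group $g$ has some $h_g\in\mathcal C$ with $R(h_g,g)\le b(g)$;*
- *some tree $f_0$ with labels in $\mathcal C$ has $R(f_0,g)\le b(g)$ for all $g$.*

*Then there is a tree $f$ with labels in $\mathcal C$ such that $\mathrm{size}(f)\le k+(1+\eta)(\mathrm{size}(f_0)-1)$ and*
$$R(f,g)+\mathrm{pen}_p(f,g)\le b(g)+(2+2/\eta)\,p(g)\quad\text{for all }g\in\mathcal G.$$

## 4 Lower bounds and comparisons

In this section, $\mathcal Y=\{0,1\}$, the loss is the zero-one loss, and $\mathcal H$ consists of the two constant classifiers. The proofs are in Appendices D–F.

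### 4.1 Optimality of the size bounds

**Theorem 4.1.** *For every $k\ge1$ and $\epsilon\in(0,1/20]$, there are a hierarchy with $k$ leaves and a distribution with $\gamma\ge1/(2k)$ for which the following holds. If an $\epsilon$-competitive classifier is a function of membership in $s$ groups, then*
$$s\ge k\big(\log_\varphi(1/\epsilon)-6\big).$$

When $\gamma\ge1/(2k)$, Theorem 3.1 gives size at most $k(\log_\varphi(1/\epsilon)+9)$. So the golden ratio is the correct base, and no other way of combining group memberships does better.

The next result shows that the additive $k$ in Theorem 3.3 is asymptotically optimal.

**Proposition 4.2.** *Fix $C\ge1$ and let $r=\lceil(513C)^2\ln k\rceil$. For all large $k$, there is a hierarchy with $k$ leaves and $k+1$ groups such that the following holds for all large $n$. Suppose a learner outputs a tree and, on every distribution, with probability at least $3/4$ has excess error at most $C\sqrt{(\ln k)/n_g}$ on all groups. Then on some distribution with $s^*(0)\le r+1$, its tree has size at least $k-r$ with probability at least $1/2$.*

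### 4.2 Comparing MGL-Tree and Algorithm 1

**Proposition 4.3.** *For every $k\ge1$ and $\epsilon\in(0,1/16]$, there are a hierarchy with $k$ leaves and a distribution with $\gamma\ge1/(2k)$ and $s^*(0)\le k+1$ for which the following holds. Suppose the margins of MGL-Tree are at most $\epsilon$, and the empirical conditional risks of both hypotheses are within $\epsilon/2$ of the true ones on all groups. Then MGL-Tree returns a tree of size at least $k(1/(8\epsilon)-2)$.*

Fix $\delta$ and use the margins prescribed by Deng & Hsu (2024). For large $n$, these conditions hold with high probability for some $\epsilon=\Theta(\sqrt{k\log n/n})$. MGL-Tree then has size $\Omega(\sqrt{kn/\log n})$. On the same distribution, Algorithm 1 with $\epsilon=0$, $\eta=1$ and $\mathcal C=\mathcal H$ has size at most $3k+2$ with probability $1-\delta$.

### 4.3 Groups that cross

For general groups, the counterpart of a tree is a decision list $(g_1,h_1),\dots,(g_s,h_s)$ with $g_i\in\mathcal G$, $h_i\in\mathcal H$ and $g_s=\mathcal X$. It predicts with the first rule whose group contains $x$.

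**Theorem 4.4.** *For every $\epsilon\in(0,1/208)$, there are a union $\mathcal G$ of two chains and a distribution with $\gamma\ge1/2$ such that every $\epsilon$-competitive decision list has at least $1/(8\sqrt\epsilon)-3$ rules.*

By Theorem 3.1, either chain alone needs only $O(\log(1/\epsilon))$ rules.

## 5 Conclusion

In the worst case, one more rule per leaf reduces the excess error on a hierarchy by the golden ratio. Trees of this size, and trees close to the best size for a given distribution, can be learned at the error rate of MGL-Tree. The savings come from long chains: if every internal group has at least two children, then $|\mathcal G|<2k$ and every tree is already small. For two crossing chains, the worst-case length of a decision list lies between $\Omega(\epsilon^{-1/2})$ and $O(\epsilon^{-1})$, and we leave its exact order open.

## A Technical Lemmas

The first lemma uses the chain notation of Section 3.1. A hypothesis is identified with the corresponding constant word.

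**Lemma A.1 (Splicing).** *Let $w$ be a word and $1\le u\le m$. Let $e\in\mathcal H$ satisfy $\Delta_e(u)=0$, and put*
$$d:=\max_{0\le i\le u}\big(\Delta_e(i)-\Delta_w(i)\big)\ge0.$$
*There is a word $w'$ with at most two more runs than $w$, and at most one more if $u=m$, such that*
$$\Delta_{w'}(i)\le\Delta_w(i)\ \text{ for }i\le u,\qquad\Delta_{w'}(i)=\Delta_w(i)-\Delta_w(u)-d\ \text{ for }i\ge u.$$

*Proof.* Let $v$ attain the maximum, and overwrite positions $v+1,\dots,u$ of $w$ with $e$. New run boundaries can appear only after positions $v$ and $u$, which gives the bound on runs. Nothing changes for $i\le v$. For $v\le i\le u$, additivity of $R$ gives
$$\Delta_{w'}(i)=\Delta_w(v)+\Delta_e(i)-\Delta_e(v)=\Delta_e(i)-d\le\Delta_w(i).$$
In particular, $\Delta_{w'}(u)=-d$. The two words agree after position $u$, which gives the second formula. ∎

**Lemma A.2.** *With probability at least $1-\delta$, for all $g\in\mathcal G$ and $h\in\mathcal H$,*
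$$|\hat R(h,g)-R(h,g)|\le\nu(g)\quad\text{and}\quad|n_g/n-P(g)|\le\nu(g).\tag{2}$$
*On this event, $\nu(g)/P(g)\le4\sqrt{\Lambda/n_g}$ whenever $n_g\ge32\Lambda$.*

*Proof.* Bernstein's inequality states that a sum of $n$ i.i.d. $[0,1]$-valued variables of variance at most $\sigma^2$ is within $\sqrt{2n\sigma^2\Lambda}+\Lambda$ of its mean with probability at least $1-2e^{-\Lambda}$. Apply it with $\sigma^2=P(g)$ to the $|\mathcal G|(|\mathcal H|+1)$ sums $n\hat R(h,g)$ and $n_g$, and take a union bound.

Put $t=\sqrt{nP(g)}$. The bound for $n_g$ gives $t^2-\sqrt{2\Lambda}\,t\le n_g+\Lambda$, so
$$t\le\sqrt{\Lambda/2}+\sqrt{n_g+3\Lambda/2}\le\sqrt{n_g}+2\sqrt\Lambda.$$
Hence $\sqrt{2\Lambda}\,t+\Lambda\le n\nu(g)$, proving (2).

If $n_g\ge32\Lambda$, then $n\nu(g)\le(3/\sqrt2)\sqrt{n_g\Lambda}\le3n_g/8$. Thus $nP(g)\ge5n_g/8$, and the last claim follows. ∎

**Lemma A.3.** *On the event (2), every tree $f$ and group $g$ satisfy*
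$$|\hat R(f,g)-R(f,g)|\le\nu(g)+2\,\mathrm{pen}_\nu(f,g).$$

*Proof.* For $x\in g$, telescope the loss along the path from $g$ down to the smallest group containing $x$. Taking expectations,
$$R(f,g)=R(f^g,g)+\sum_{v\subsetneq g,\ v\text{ a switch}}\big(R(f^v,v)-R(f^{\mathrm{pa}(v)},v)\big).$$
The same identity holds for $\hat R$. Apply (2) to each term. ∎

## B Proofs of Lemma 3.2 and Theorem 3.1

*Proof of Lemma 3.2.* Suppose $E_{s+1}+E_{s+2}>E_s$. Choose $b$ with $E_s-E_{s+1}<b<E_{s+2}$, and let $a=E_s-b$. Then
$$0<a<E_{s+1},\qquad0<b<E_{s+2},\qquad a+b=E_s.$$
Let $w$ attain $E_s$. Let $u\ge1$ be the first index with $\Delta_w(u)>b$, and let $e\in\mathcal H$ be optimal on $g_u$.

*Case 1: $\Delta_e(i)\le a$ for all $i\le u$.* Overwrite the first $u$ letters of $w$ with $e$. The new word $w'$ has at most $s+1$ runs. It has $\Delta_{w'}(i)\le a$ for $i\le u$. For $i>u$,
$$\Delta_{w'}(i)=\Delta_w(i)-\Delta_w(u)<E_s-b=a.$$
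So $E_{s+1}\le a$, a contradiction.

*Case 2: $\Delta_e(i)>a$ for some $i\le u$.* Since $\Delta_e(u)=0$, this index has $i<u$, and so $\Delta_w(i)\le b$. Lemma A.1 therefore applies with $d>a-b$. It gives a word $w'$ with at most $s+2$ runs. For $j<u$ we have $\Delta_{w'}(j)\le\Delta_w(j)\le b$. For $j\ge u$,
$$\Delta_{w'}(j)=\Delta_w(j)-\Delta_w(u)-d<(a+b)-b-(a-b)=b.$$
So $E_{s+2}\le b$, again a contradiction.

This proves the inequality. Induction on $s$ then gives $E_1\ge F_sE_s+F_{s-1}E_{s+1}$, and hence $E_s\le P(g_m)/F_s$. ∎

*Proof of Theorem 3.1.* Replacing $\tau$ by $\min\{\tau,1/k\}$, we may assume $k\tau\le1$. Join each internal group to one child of largest mass. This partitions $\mathcal G$ into $k$ paths, each ending at a leaf.

*One path.* Let $g_1\subset\dots\subset g_m$ be one of the paths, and call $g_m$ its top. Apply Lemma 3.2 with $s=\lceil2+\log_\varphi^+(P(g_m)/\tau)\rceil$, and then Lemma A.1 with $u=m$. We obtain a word $w$ with at most $4+\log_\varphi^+(P(g_m)/\tau)$ runs such that
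$$R(w,g_i)\le M(g_i)+\tau\ \text{ for all }i,\qquad R(w,g_m)\le M(g_m).\tag{3}$$
Set $f^{g_i}=w_i$. Doing this for every path defines a tree $f$.

*Accuracy.* We show $R(f,g_i)\le R(w,g_i)$ on every path, by induction from the leaves. The set $g_i\setminus g_{i-1}$ consists of $c(g_i)$ and the children of $g_i$ that are off the path. On $c(g_i)$, the predictors $f$ and $w$ agree. An off-path child $v$ is the top of another path, so the induction hypothesis and (3) give
$$R(f,v)\le M(v)\le R(w_i,v).$$
Adding these to the inequality for $g_{i-1}$ completes the induction. By (3), $R(f,g)\le M(g)+\tau$ for all $g$.

*Size.* Suppose $r$ paths have tops of mass at least $t>0$. On each of them, take the lowest group of mass at least $t$. Paths follow heaviest children, so all proper descendants of such a group have mass below $t$. These $r$ groups are therefore disjoint, and $rt\le1$. Thus the $r$-th heaviest top has mass at most $1/r$.

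The size of $f$ is at most the total number of runs. Using $k!\ge(k/\mathrm e)^k$,
$$\mathrm{size}(f)\le4k+\sum_{r=1}^k\log_\varphi\frac1{r\tau}\le4k+k\log_\varphi\frac{\mathrm e}{k\tau}\le k\Big(\log_\varphi\frac1{k\tau}+7\Big).$$
For the final claim, take $\tau=\gamma\epsilon$. Then use $k\le1/\gamma$ and $t\log_\varphi(1/t)<1$ with $t=k\gamma\in(0,1]$. ∎

## C Proofs of Lemma 3.4 and Theorem 3.3

*Proof of Lemma 3.4.* Put $K=1+2/\eta$, and let $T$ be the set of switches of $f_0$.

*Construction.* Working upward from the leaves, we define functions $U_g,W_g$ on $\mathcal C$ and a *proposal* $\lambda_g\in\mathcal C$. First,
$$U_g(h):=R(h,c(g))+\sum_{v\text{ child of }g}W_v(h).$$
Call $g$ *marked* if $U_g(f_0^g)>b(g)+Kp(g)$, and let $D$ be the set of marked groups. Put $\lambda_g=h_g$ if $g$ is marked and $\lambda_g=f_0^g$ otherwise. Finally,
$$W_g(h):=\min\{U_g(h),\ U_g(\lambda_g)+p(g)\}.$$
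By induction, $W_g(h)\le U_g(h)\le R(h,g)$. Therefore
$$U_g(\lambda_g)\le b(g)\ \text{ for }g\in D,\qquad U_g(\lambda_g)\le b(g)+Kp(g)\ \text{ for all }g.\tag{4}$$

Now define $f$ from the root down, starting with $f^{\mathcal X}=\lambda_{\mathcal X}$. A group $g$ whose parent has label $h$ keeps $h$ if $U_g(h)\le U_g(\lambda_g)+p(g)$. Otherwise it takes the label $\lambda_g$, which then differs from $h$.

*Risk.* For a child $v$ of $g$, we have $W_v(f^g)=U_v(f^v)+p(v)\mathbf 1\{v\text{ is a switch of }f\}$. Induction from the leaves gives the equality in
$$R(f,g)+\mathrm{pen}_p(f,g)=U_g(f^g)\le U_g(\lambda_g)+p(g)\le b(g)+(K+1)p(g).$$
The inequalities follow from the definition of $f$ and from (4). This is the required bound.

*Size in terms of marks.* Partition $\mathcal G$ into $k$ downward paths, and split each path into maximal blocks on which $\lambda$ is constant. We have $\lambda_v\ne\lambda_{\mathrm{pa}(v)}$ only if $v\in T$ or one of the two groups is marked. A marked group has at most two neighbors on its path, so there are at most $k+|T|+2|D|$ blocks.

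The root and every switch of $f$ carry their own proposals. Once a group carries its proposal, all lower groups in its block keep that label. Each block therefore contributes at most one to the size:
$$\mathrm{size}(f)\le k+|T|+2|D|.\tag{5}$$

*Counting marks.* Define
$$\begin{aligned}
\xi(g)&:=U_g(f_0^g)-R(f_0,g),\\
N(g)&:=|\{v\in T:v\subsetneq g\}|-(K-1)\,|\{v\in D:v\subsetneq g\}|,\\
N^+(g)&:=N(g)+\mathbf 1\{g\in T\}-(K-1)\mathbf 1\{g\in D\}.
\end{aligned}$$
We prove by induction from the leaves that
$$\xi(g)\le p(g)N(g)\quad\text{and}\quad N^+(g)\ge0.\tag{6}$$

Let $v$ be a child of $g$. If $v$ is unmarked, then $\lambda_v=f_0^v$, so
$$W_v(f_0^g)\le U_v(f_0^v)+p(v)\mathbf 1\{v\in T\}.$$
If $v$ is marked, then (4) and the marking rule give
$$W_v(f_0^g)\le b(v)+p(v)<U_v(f_0^v)-(K-1)p(v).$$
In both cases, (6) for $v$ yields
$$W_v(f_0^g)-R(f_0,v)\le p(v)N^+(v)\le p(g)N^+(v),$$
where the last step uses $N^+(v)\ge0$ and the monotonicity of $p$.

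Sum over the children, noting that $N(g)=\sum_vN^+(v)\ge0$. For a leaf the sums are empty. We obtain $\xi(g)\le p(g)N(g)$. If $g$ is unmarked, then $N^+(g)\ge N(g)\ge0$. If $g$ is marked, then $R(f_0,g)\le b(g)$ implies $\xi(g)>Kp(g)$. Hence $N(g)>K$, and again $N^+(g)\ge0$. This proves (6).

At the root, (6) says $(K-1)|D|\le|T|$, that is, $2|D|\le\eta|T|$. Substituting into (5), with $|T|=\mathrm{size}(f_0)-1$, finishes the proof. ∎

*Proof of Theorem 3.3.* Fix a sample for which (2) holds. The rest of the argument is deterministic. Note that $|\hat M(g)-M(g)|\le\nu(g)$, and that $\nu$ is nondecreasing under inclusion with $\nu\ge1/n$.

*Size.* Let $b(g)=M(g)+\epsilon P(g)+3\nu(g)$. By (2),
$$R(\hat h^g,g)\le M(g)+2\nu(g)\le b(g).$$
There are two candidates for a tree $f_0$ with labels in $\mathcal C$ and $R(f_0,\cdot)\le b$. One is a tree attaining $s^*_{\mathcal C}(\epsilon)$, if this is finite. The other comes from Theorem 3.1, applied to the class $\mathcal C$ with $\tau=\gamma\epsilon+1/n$. It satisfies $R(f_0,g)\le R(\hat h^g,g)+\tau\le b(g)$.

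Apply Lemma 3.4 to the smaller candidate, with $p=4\nu$ and $h_g=\hat h^g$. The resulting tree $f_1$ obeys the size bound in the theorem. By Lemma A.3,
$$\begin{aligned}
\hat R(f_1,g)+2\,\mathrm{pen}_\nu(f_1,g)&\le R(f_1,g)+4\,\mathrm{pen}_\nu(f_1,g)+\nu(g)\\
&\le M(g)+\epsilon P(g)+(12+8/\eta)\nu(g)\\
&\le\hat M(g)+\epsilon n_g/n+(14+8/\eta)\nu(g).
\end{aligned}$$
Since $\eta\le1$, the tree $f_1$ satisfies (1). So the output $f$ satisfies (1) and is no larger than $f_1$.

*Accuracy.* By Lemma A.3, (1) and (2),
$$R(f,g)\le\hat R(f,g)+2\,\mathrm{pen}_\nu(f,g)+\nu(g)\le M(g)+\epsilon P(g)+\frac{25}\eta\nu(g).$$
If $n_g\ge32\Lambda$, divide by $P(g)$ and use Lemma A.2. Otherwise the claimed bound exceeds $1$ and holds trivially.

*Computation.* Consider labelings of the subtree at $g$ that give $g$ the label $h$, have $j$ switches strictly below $g$, and satisfy (1) throughout that subtree. Let $V_g(h,j)$ be the least value of the left side of (1) at $g$ over these labelings, or $\infty$ if there are none.

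For fixed $h$ and $j$, such a labeling affects the constraints outside the subtree only through this value, and a smaller value is never worse. So $V_g(h,j)$ equals
$$\hat R(h,c(g))+\min_{\sum_vj_v=j}\ \sum_{v\text{ child of }g}\min\Big\{V_v(h,j_v),\ 2\nu(v)+\min_{h'\ne h}V_v(h',j_v-1)\Big\}$$
if this is at most the right side of (1), and $\infty$ otherwise. The output is recovered by backtracking from the least $j$ for which some $V_{\mathcal X}(h,j)$ is finite.

The minimum over $h'\ne h$ is read off from the best two labels. Merge the children one at a time. For each $h$, a merge costs the order of the product of the numbers of groups on its two sides. Each pair of groups is charged once, so the total is $O(|\mathcal C||\mathcal G|^2)$. ∎

## D Proofs of Theorem 4.1 and Proposition 4.3

Both proofs use the following construction. Given positive integers $\omega_1,\dots,\omega_m$ with sum $Z$, take $k$ disjoint copies of $\{x_0,\dots,x_m\}$. In each copy:

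- $x_0$ has mass $1/(2k)$ and a uniformly random label;
- $x_j$, for $j\ge1$, has mass $\omega_j/(2kZ)$ and label $j\bmod2$;
- the groups are $g_j=\{x_0,\dots,x_j\}$ for $1\le j\le m$.

Together with the root, this is a hierarchy with $k$ leaves and $\gamma\ge1/(2k)$. All classifiers have the same risk on $x_0$. Since $P(g_j)\le1/k$, one unit of misclassified weight changes the conditional risk on $g_j$ by at least $1/(2Z)$.

*Proof of Theorem 4.1.* Take $\omega_j=F_{j+1}$ and $m=\lfloor\log_\varphi(1/(2\epsilon))\rfloor-2\ge2$. Then
$$Z=F_{m+3}-2<\varphi^{m+2}\le\frac1{2\epsilon}.$$
On $g_j$, the constant $j\bmod2$ misclassifies weight $\omega_{j-1}+\omega_{j-3}+\cdots=F_{j+1}-1$. A classifier that errs on $x_j$ misclassifies weight at least $F_{j+1}$. Its excess error on $g_j$ is then at least $1/(2Z)>\epsilon$.

An $\epsilon$-competitive classifier is therefore correct on $x_1,\dots,x_m$ in every copy. For $1\le j<m$, it must distinguish $x_j$ from $x_{j+1}$, and the only group that does so is $g_j$ in the same copy. Hence $s\ge k(m-1)\ge k(\log_\varphi(1/\epsilon)-6)$. ∎

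*Proof of Proposition 4.3.* Take $m=\lfloor1/(8\epsilon)\rfloor$, $\omega_1=1$, and $\omega_j=2$ for $j\ge2$. On $g_j$, the constant $j\bmod2$ beats the other constant by one unit of weight. The gap in conditional risk is at least $1/(2Z)>2\epsilon$, so the empirical gap exceeds $\epsilon$. MGL-Tree therefore labels $g_j$ with $j\bmod2$, whatever its parent's label is. This creates at least $k(m-1)\ge k(1/(8\epsilon)-2)$ switches.

Now label the leaves $1$ and all other groups $0$. This tree has size $k+1$. On $g_j$ it misclassifies weight $2\lceil j/2\rceil-2$, while the constants $0$ and $1$ misclassify $2\lceil j/2\rceil-1$ and $2\lfloor j/2\rfloor$. So it is no worse than either constant on any $g_j$. Summing over the copies gives the same conclusion at the root. ∎

## E Proof of Proposition 4.2

Let $\mathcal X$ consist of $k$ singleton leaves and one further point $z$. Put $\theta=\sqrt{r/n}/64$. For $\sigma\in\{\pm1\}^r$, define a distribution as follows.

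- The first $r$ leaves are *noisy*. The $i$-th has mass $1/(2r)$ and label $1$ with probability $1/2+\theta\sigma_i$.
- The other $k-r$ leaves are *clean*. They share mass $1/4-\theta/8$ equally and have label $1$.
- The point $z$ has mass $1/4+\theta/8$ and label $0$.

For a tree $f$, let $\hat\sigma_i=1$ if $f$ predicts $1$ on the $i$-th noisy leaf, and $\hat\sigma_i=-1$ otherwise. Put $\rho=\frac1r\sum_i\sigma_i\hat\sigma_i$ and $\bar\sigma=\frac1r\sum_i\sigma_i$.

The constant $0$ has risk $1/2+\theta\bar\sigma/2-\theta/8$. A tree with root label $1$ errs on $z$, so its risk is at least $1/2-\theta\rho/2+\theta/8$. For such a tree,
$$R(f,\mathcal X)-R(0,\mathcal X)\ge\frac\theta4-\frac\theta2(\rho+\bar\sigma),\tag{7}$$
with equality if it is correct on the clean leaves.

Suppose $|\bar\sigma|\le1/8$. Consider the tree with root label $1$ and the optimal label at every leaf. It has size at most $r+1$ and $\rho=1$. At the root, it is no worse than the constant $1$, and it beats the constant $0$ by the equality case of (7). Hence $s^*(0)\le r+1$.

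Now draw $\sigma$ uniformly and run the learner. Let $\mathbb P$ be the joint law of $\sigma$, the sample and the output. Let $\mathbb P_0$ be the same law with the noisy labels replaced by fair coins. Then
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le n\cdot\tfrac12\cdot4\theta^2=\frac r{2048}.$$
Under $\mathbb P_0$ the output is independent of $\sigma$, so Hoeffding's inequality gives $\mathbb P_0[\rho>1/8]\le\mathrm e^{-r/128}$. The data-processing bound $\mathbb P[A]\ln(1/\mathbb P_0[A])\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln2$ yields
$$\mathbb P[\rho>1/8]\le\frac1{16}+\frac{128\ln2}r.$$
Also $\mathbb P[|\bar\sigma|>1/8]\le2\mathrm e^{-r/128}$. As $n\to\infty$, all clean leaves have $n_g>C^2\ln k$ with probability tending to one.

So, for large $k$ and then large $n$, the following hold together with probability greater than $1/2$: the learner's guarantee, $\rho\le1/8$, $|\bar\sigma|\le1/8$, and $n_g>C^2\ln k$ on all clean leaves.

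On this event, each clean leaf has excess error below $1$, so its label is $1$. The root label is $0$, since otherwise (7) gives excess error at least $\theta/8>C\sqrt{(\ln k)/n}$. Thus all $k-r$ clean leaves are switches. By averaging, some fixed $\sigma$ with $|\bar\sigma|\le1/8$ gives this outcome with probability greater than $1/2$. ∎

## F Proof of Theorem 4.4

We view a decision list as a path in a grid, and choose the distribution so that the path must follow a narrow staircase.

*The instance.* Let $N=\lceil(208\epsilon)^{-1/2}\rceil-1\ge1$ and $J=2N$. On $\{0,\dots,N\}^2$, let $\Psi(i,j)=0$ if $ij=0$, and otherwise let
$$\Psi(i,j)=\begin{cases}J&i\ge j+2,\\-1&i=j+1,\\1&i=j,\\-J&i<j.\end{cases}$$
The input space consists of the grid $\{1,\dots,N\}^2$ and points $o,u_1,\dots,u_N,v_1,\dots,v_N$. The groups are $\mathcal X$ and, for $1\le i,j\le N$,
$$A_i=\{o,u_1,\dots,u_i\}\cup\{(i',j'):i'\le i\},\qquad B_j=\{o,v_1,\dots,v_j\}\cup\{(i',j'):j'\le j\}.$$
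Put $A_0=B_0=\emptyset$. Define integer weights by $\mu(o)=0$, $\mu(u_i)=18J$, $\mu(v_j)=-18J$, and
$$\mu(i,j)=\Psi(i,j)-\Psi(i-1,j)-\Psi(i,j-1)+\Psi(i-1,j-1).$$
Telescoping gives $\mu(A_i\cap B_j)=\Psi(i,j)$.

On the grid, $|\mu(i,j)|\le4J$, and $\mu(i,j)=0$ unless $-1\le i-j\le2$. So each row and each column has total absolute weight at most $16J$, and $\sum_x|\mu(x)|\le52JN=104N^2$.

Give each $x\ne o$ mass $|\mu(x)|/(208N^2)$ and label $\mathbf 1\{\mu(x)>0\}$. Give $o$ the remaining mass and a uniformly random label. Every group contains $o$, so $\gamma\ge1/2$.

Let $f$ be an $\epsilon$-competitive decision list with $s$ rules. Define
$$\alpha(i):=-\mu\big(A_i\cap f^{-1}(0)\big),\qquad\beta(j):=\mu\big(B_j\cap f^{-1}(1)\big).$$
These are $208N^2$ times $R(1,A_i)-R(f,A_i)$ and $R(0,B_j)-R(f,B_j)$, respectively. They are integers and $208N^2\epsilon<1$, so
$$\alpha(i)\ge0\quad\text{and}\quad\beta(j)\ge0\qquad\text{for all }i,j.\tag{8}$$

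*The path.* Delete every rule whose group is contained in the group of an earlier rule. This does not change $f$. Call rules of the form $(A_i,1)$ or $(B_j,0)$ *regular*, and consider the longest initial segment of regular rules.

This segment traces a lattice path from $(0,0)$. The rule $(A_{i'},1)$ moves right in unit steps to first coordinate $i'$, and $(B_{j'},0)$ moves up in unit steps to second coordinate $j'$. Splitting a rule into one rule per step does not change $f$.

At a point $(i,j)$ of the path, the inputs covered so far are $A_i\cup B_j$. Those predicted $1$ lie in $A_i$, and those predicted $0$ lie in $B_j$. So the sets defining $\alpha(i)$ and $\beta(j)$ partition $A_i\cap B_j$, and
$$\beta(j)-\alpha(i)=\Psi(i,j).\tag{9}$$
A right step preserves $\beta$, and an up step preserves $\alpha$.

We claim that, along the path, $(\alpha,\beta)$ takes the following values.

| Position $(i,j)$ | $(\alpha(i),\beta(j))$ |
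|---|---|
| $ij=0$ | $(0,0)$ |
| $i\ge j+2$ and $j\ge1$ | $(0,J)$ |
| $j>i\ge1$ | $(J,0)$ |
| $(l,l)$ with $l\ge1$ | $(2l-2,\ 2l-1)$ |
| $(l+1,l)$ with $l\ge1$ | $(2l,\ 2l-1)$ |

Call the positions in the last two rows the *staircase*. We argue by induction on the steps. By (8) and (9), four kinds of step are impossible:

- An up step into $(l+1,l)$ starts with $\alpha=0$ and would give $\beta=-1$.
- A right step into $(l,l)$ starts with $\beta=0$ and would give $\alpha=-1$.
- An up step out of $(l,l)$ would give $\beta=2l-2-J<0$.
- A right step out of $(l+1,l)$ would give $\alpha=2l-1-J<0$.

For every other step, (9) gives the value in the table. This proves the claim. It also shows that the path can enter the staircase only by the step from $(1,0)$ to $(1,1)$, and can never leave it.

*The end of the list.* Suppose the regular segment ends at $(i,j)$. If the next rule is $(A_{i'},0)$, or is $(\mathcal X,0)$ with $i<N$, then $f(u_{i+1})=0$. The table gives $\alpha(i)\le J$, so
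$$\alpha(i+1)\le J+16J-18J<0,$$
contradicting (8). The same argument with $v_{j+1}$ and $\beta$ excludes $(B_{j'},1)$, and excludes $(\mathcal X,1)$ with $j<N$.

The next rule is therefore $(\mathcal X,0)$ with $i=N$, or $(\mathcal X,1)$ with $j=N$. Insert $(B_N,0)$ or $(A_N,1)$, respectively, just before it. This leaves $f$ unchanged and gives at most $s$ regular rules whose path ends at $(N,N)$.

The claim applies to this path too. Since $(N,N)$ is on the staircase, the path contains all $2N-1$ alternating steps from $(1,0)$ to $(N,N)$. Each rule moves in only one direction, so
$$s\ge2N-1\ge\frac2{\sqrt{208\epsilon}}-3\ge\frac1{8\sqrt\epsilon}-3.\qquad∎$$
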